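\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbf{F}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bn}{{\bm{n}}}
\newcommand{\Dec}{\mathrm{Dec}}
\allowdisplaybreaks

\begin{document}

\title{Private Sparse Writing at the Entropy Rate\\ with Many Non-Colluding Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the writing cost of private federated submodel learning with sparsification. A model over $\F_q$ is secret shared among $N$ databases that neither collude nor communicate. A user changes a fraction $r\leq 1/2$ of the parameters of one long submodel. No database may learn anything about the submodel index, the positions or the values, over any number of rounds. Without privacy, the optimal cost is the $q$-ary entropy $h_q(r)$. We show that, with enough databases, privacy adds little to this cost. For every $\delta>0$, any $N\geq\max\{4,r^{-\delta}\}$ databases achieve the entropy up to a factor that depends only on $\delta$ and the characteristic of the field. As $N\to\infty$, the optimal writing cost converges to exactly $h_q(r)$, over every finite field. Both schemes have zero error and need no coordinator, but their reading cost grows with $N$. For $q\geq3$, very large $N$, and changes that are sparse within every segment of the model, a third scheme keeps both the reading and the writing cost within a constant factor of the corresponding entropies.
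\end{abstract}

\section{Introduction}

In federated learning \cite{FL}, many users train a common model by repeatedly uploading updates, and these uploads are a main expense of the system. Two ways of shrinking them are federated submodel learning (FSL) \cite{FSL}, where a user works on only one part of the model, and sparsification \cite{sparse}, where a user keeps only a fraction $r$ of the entries of its update. The chosen submodel and the surviving positions depend on the user's data, as do the values. Private read update write (PRUW) schemes \cite{JJ,VU} hide this information by spreading the model over $N$ non-colluding databases.

Vithana and Ulukus \cite{VU} asked whether the savings of sparsification survive information-theoretic privacy. In their scheme, a coordinator gives all users one secret permutation of the $P$ subpackets of a submodel, and gives each database a noisy $P\times P$ matrix that reverses it. The writing cost is $4r(1+\log_qP)/(1-2/N)$. Since the permutation is fixed, a database can see how many subpackets any two writes have in common. The follow-up work \cite{VU2} trades storage for leakage and states its guarantees for one user in one round. A fresh permutation for every write, as in \cite{TZT}, requires sharing a fresh matrix, which is more expensive than a dense update. Servers that interact can use secure sorting instead \cite{sort}, but the databases in PRUW do not interact.

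Without a coordinator, the known solution is a distributed point function \cite{GI,BGIK} for each nonzero entry, combined with a batch code \cite{batch,BCGI}. Over $\F_2$, polynomial interpolation \cite{PIR,BGIK} costs about $\log^2(1/r)$ bits per nonzero entry in total, with $\Theta(\log(1/r))$ databases. The recent construction of Ball, Podolskii and Prior \cite{BPP} costs $2^{O((\log\log(1/r))^3)}$ bits with three databases. The entropy is only about $\log(1/r)$ bits per nonzero entry. We know of no earlier scheme that comes within a constant factor of it with any number of databases.

In this paper, we reach the entropy by amortizing over the entries of one update. As in \cite{VU}, one secret mask hides many positions. The difference is that positions which share a mask are sent to different databases, so no database sees a mask used twice.

The contributions of this work are: 1) a writing scheme that is optimal up to a constant factor with $\max\{4,r^{-\delta}\}$ databases, for any fixed $\delta>0$ and fixed characteristic, 2) the exact limit of the optimal writing cost as $N\to\infty$, over every finite field, and 3) a scheme with constant overhead in both phases, for $q\geq3$, segment-wise sparsity and very large $N$.

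\section{Problem Setting}

The model $W=(W_1,\dotsc,W_M)$ consists of $M$ submodels in $\F_q^L$. Database $n$ holds a vector $S_n$ over $\F_q$, and a fixed linear map recovers $W$ from $(S_1,\dotsc,S_N)$. The databases do not communicate with each other. The users share no keys with each other or with the databases.

A user has an index $\theta\in\{1,\dotsc,M\}$ and an arbitrary update $\Delta\in\F_q^L$ with at most $rL$ nonzero entries, where $0<r\leq1/2$. Sparsity is counted per parameter, not per subpacket. Using fresh private randomness, the user sends one message $Y_n\in\mathcal{Y}_n$ to database $n$, which adds a fixed function $G_n(Y_n)$ to $S_n$. The alphabets $\mathcal{Y}_n$ are fixed in advance, so no information is carried by message lengths or by the choice of whom to contact. We write $\be_i$ for the $i$th unit vector, and $\log$ for $\log_2$.

\emph{Privacy in the writing phase:} For each $n$, the distribution of $Y_n$ is the same for all $(\theta,\Delta)$.

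\emph{Privacy in the reading phase:} To read $W_\theta$, a user sends a query $Q_n$ to database $n$. For each $n$, the distribution of $Q_n$ is the same for all $\theta$.

\emph{Security of submodels:} Each initial share $S_n^{[0]}$ is independent of the initial model $W^{[0]}$.

These conditions protect the entire training process. Given the past, each new message to database $n$ has a fixed distribution. Hence, if users choose their indices and updates from their data and the model values they read, then for all $t$,
\begin{align}
I\big(W^{[0]},\theta^{[1:t]},\Delta^{[1:t]};\,S_n^{[0]},Q_n^{[1:t]},Y_n^{[1:t]}\big)=0.
\end{align}

\emph{Correctness:} With probability one, a write changes $W$ to $W+\be_\theta\otimes\Delta$, and a read returns $W_\theta$.

\emph{Reading and writing costs:} The reading cost $C_R$ is the number of $q$-ary symbols in all queries and answers, divided by $L$. The writing cost is
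\begin{align}
C_W=\frac1L\sum_{n=1}^N\log_q|\mathcal{Y}_n|.
\end{align}
For fixed $q$, $M$ and $r$, let $C_W^*(N)$ be the limit superior, as $L\to\infty$, of the smallest achievable writing cost. It is non-increasing in $N$, since databases may stay idle. The benchmark is
\begin{align}
h_q(r)=r\log_q\frac{q-1}{r}+(1-r)\log_q\frac{1}{1-r}.
\end{align}
For $r\leq1/2$, the number of vectors in $\F_q^L$ of weight at most $rL$ lies between $q^{Lh_q(r)-o(L)}$ and $q^{Lh_q(r)}$. The messages together determine $\Delta$. Therefore, with or without privacy,
\begin{align}\label{converse}
C_W^*(N)\geq h_q(r).
\end{align}

\section{Main Results}

\begin{theorem}\label{thm1}
For every $\delta>0$ and prime $p$ there is a constant $c(\delta,p)$ such that, for every field $\F_q$ of characteristic $p$, every $M$, every $r\in(0,1/2]$ and every $N\geq\max\{4,r^{-\delta}\}$,
\begin{align}
h_q(r)\leq C_W^*(N)\leq c(\delta,p)\,h_q(r).
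\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
For every finite field $\F_q$, every $M$ and every $r\in(0,1/2]$,
\begin{align}
\lim_{N\to\infty}C_W^*(N)=h_q(r).
\end{align}
\end{theorem}

\begin{remark}
In both schemes, a database stores $ML$ symbols, however many writes occur, and there is no permutation-reversing matrix. The term $\log_qP$ of \cite{VU}, which grows with the model, is replaced by a term of order $\log_q(1/r)$. For $q=2$ and $M=1$, Theorem~\ref{thm1} gives a perfectly private distributed multi-point function whose keys have total length $O(\log(1/r))$ bits per point on large domains.
\end{remark}

\begin{remark}
Theorems~\ref{thm1} and~\ref{thm2} concern the uplink. Their storage is additive, so reading one symbol involves all $N$ databases. This suits aggregation, where the sum of many updates is decoded once. To read $W_\theta$ privately, one can duplicate every database and request from the two copies the combinations $\xi$ and $\xi+\be_\theta$ of their submodels, with $\xi$ uniform \cite{PIR}. This doubles the writing cost and downloads $2N$ symbols per symbol read. The next theorem removes the factor $N$.
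\end{remark}

\begin{theorem}\label{thm3}
Fix $q\geq3$, $M$, $r\in(0,1/2]$, $r'\in(0,1/4]$ and $\epsilon>0$. For every sufficiently large segment length $s$ there is an $N$ with the following property. Divide each submodel into segments of length $s$. Suppose that every update has at most $rs$ nonzero entries per segment, and that a reading user holds an earlier copy of $W_\theta$ that is outdated in at most $r's$ entries per segment. Then, for large $L$, the costs
\begin{align}
C_W\leq3h_q(r)+\epsilon,\qquad C_R\leq3h_q(2r')+\epsilon
\end{align}
are achievable with a total storage of $(3+o(1))ML$ symbols.
\end{theorem}

\begin{remark}
By concavity, $h_q(2r')\leq2h_q(r')$. All three results are asymptotic. The constant $c(\delta,p)$ is large and grows quickly as $\delta\to0$. The number of databases in Theorems~\ref{thm2} and~\ref{thm3} is doubly exponential in the segment length used in their proofs. Privacy holds against each single database, as in \cite{VU}, and not against coalitions. We do not know whether Theorem~\ref{thm1} holds with $N$ independent of $r$.
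\end{remark}

\section{Proposed Schemes}

\subsection{Storage and Initialization}

For Theorems~\ref{thm1} and~\ref{thm2}, the owner of the model chooses $S_1,\dotsc,S_N\in\F_q^{ML}$ uniformly subject to $\sum_nS_n=W$. There is no other initialization.

We say that a scheme \emph{writes} a vector if the outputs $G_n(Y_n)$ always sum to that vector and each $Y_n$ has an input-independent distribution. Schemes that use independent randomness can run on the same databases, and their outputs can be added. The databases can also apply a common fixed linear map to their outputs.

The submodel index can be hidden at a factor of two. Given a scheme that writes $\Delta$, duplicate every database and split $\be_\theta=\xi_1+\xi_2$ with $\xi_1$ uniform in $\F_q^M$. Copy $i$ of database $n$ receives $(Y_n,\xi_i)$ and outputs $\xi_i\otimes G_n(Y_n)$. This writes $\be_\theta\otimes\Delta$, and the cost of sending $\xi_i$ vanishes as $L\to\infty$.

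\subsection{Hiding a Single Position}

The first lemma lets one database produce a hidden unit vector from a short message. The output has an error, but the error lies in a small subspace that does not depend on the position.

\begin{lemma}\label{lem1}
For every $\gamma>0$ and prime $p$ there is a constant $c$ such that the following holds for every $b\geq1$ and $K=2^b$. There are a random seed $\rho$, messages $\tau(x,\rho)$ for $x\in\{0,1\}^b$, a map $G$ with values in $\F_p^K$, and subspaces $V_\rho\subseteq\F_p^K$, such that:
\begin{enumerate}
\item $\rho$ and $\tau$ each take at most $2^{cb}$ values,
\item the distribution of $\tau(x,\rho)$ does not depend on $x$,
\item $\dim V_\rho\leq K^\gamma$, and $\be_x-G(\tau(x,\rho))\in V_\rho$ for all $x,\rho$.
\end{enumerate}
\end{lemma}

The proof follows the strategy of \cite{BPP}: mask the input, and then send masked products that lower the degree of the error in the masked input. In \cite{BPP}, this is done with flat polynomials and one masked product for each pair of an input bit and a hidden bit. We use an error-correcting code on the seed instead, which keeps the message length linear in $b$.

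\begin{IEEEproof}
Choose $\eta\in(0,1/4]$ with $h_2(2\eta)\leq\gamma$. Let $\alpha\in\{0,1\}^b$ be uniform and let $u=x\oplus\alpha$. We extend $\rho$ and $\tau$ in steps. Throughout, $\tau$ contains $u$, properties 1 and 2 hold, and for all $x$ and $\rho$,
\begin{align}\label{inv}
\be_x=G(\tau)+\sum_{I\subseteq\{1,\dotsc,b\},\ |I|\leq t}H_I(\rho,u_I),
\end{align}
where the $H_I$ are fixed functions with values in $\F_p^K$ and $t\geq\eta b$. Initially, $\rho=\alpha$, $\tau=u$, $G=0$ and $t=b$, and the only term in the sum is $\be_{u\oplus\alpha}$. One step consists of the following.

\emph{Encoding the seed:} Suppose that $\rho$ takes at most $2^{cb}$ values. Let $\Sigma$ be an alphabet of size $\lceil2^{(c+1)/\eta}\rceil$. At most $2^b|\Sigma|^{b-\eta b}$ words of $\Sigma^b$ agree with a given word in at least $\eta b$ places. Hence, a greedy choice assigns to every seed a codeword $E(\rho)\in\Sigma^b$ such that the codewords of distinct seeds agree in fewer than $\eta b$ places. For $\sigma\in\Sigma^I$, let $\Dec_I(\sigma)$ be a seed whose codeword is nearest to $\sigma$ on $I$. Distinct codewords differ in more than $|I|-\eta b$ places of $I$, so
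\begin{align}\label{dec}
d_H\big(\sigma,E(\rho)_I\big)\leq\frac{|I|-\eta b}{2}\ \Longrightarrow\ \Dec_I(\sigma)=\rho,
\end{align}
where $d_H$ is the Hamming distance.

\emph{Extending the message:} For each $i\leq b$ and $y\in\{0,1\}$, draw $\beta_i(y,\cdot)\in\F_p^\Sigma$ independently and uniformly subject to $\sum_{a\in\Sigma}\beta_i(y,a)=0$. Define
\begin{align}
w_i(y,a)&=1_{\{y=u_i\}}1_{\{a=E(\rho)_i\}},\\
v_i(y,a)&=w_i(y,a)+\beta_i(y,a).
\end{align}
The new seed is $(\rho,\beta)$ and the new message is $(\tau,v)$. Each has grown by $2|\Sigma|b$ elements of $\F_p$, so property 1 holds with a larger constant. Given $x$ and $\rho$, the vectors $v_i(y,\cdot)$ are independent, and each is uniform subject to having sum $1_{\{y=u_i\}}$. This distribution depends only on $u$, which is a part of $\tau$. Thus, property 2 is preserved.

\emph{Lowering the degree:} For each $I$ in \eqref{inv} with $|I|\geq\eta b$, define the following function of the new message,
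\begin{align}
G_I(v)=\!\!\sum_{y\in\{0,1\}^I}\sum_{\sigma\in\Sigma^I}\!H_I(\Dec_I(\sigma),y)\prod_{i\in I}v_i(y_i,\sigma_i).
\end{align}
Expand the product and write $G_I(v)=\sum_{J\subseteq I}T_J$, where $T_J$ takes $\beta_i$ for $i\in J$ and $w_i$ for $i\in I\setminus J$. In $T_J$, the factors $w_i$ force $y_i=u_i$ and $\sigma_i=E(\rho)_i$ on $I\setminus J$. There are three cases.
\begin{enumerate}
\item If $J$ is empty, then $T_J=H_I(\rho,u_I)$ by \eqref{dec}.
\item If $0<|J|\leq(|I|-\eta b)/2$, then $\Dec_I(\sigma)=\rho$ in every surviving term, by \eqref{dec}. Fix $y$ and sum over $\sigma_i$ for one $i\in J$. This gives the factor $\sum_a\beta_i(y_i,a)=0$, so $T_J=0$.
\item Otherwise, $T_J$ is a function of $(\rho,\beta)$ and $u_{I\setminus J}$, and $|I\setminus J|<(|I|+\eta b)/2$.
\end{enumerate}
Hence, $H_I(\rho,u_I)$ equals $G_I(v)$ minus terms of the third kind. Substitute this into \eqref{inv}, add all $G_I$ to $G$, and leave the terms with $|I|<\eta b$ unchanged. This restores \eqref{inv} with $t$ replaced by $(t+\eta b)/2$.

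After $\lceil\log(1/\eta)\rceil$ steps, we have $t\leq2\eta b$, and the constant in property 1 depends only on $\eta$ and $p$. For fixed $\rho$, the sum in \eqref{inv} is now a multilinear polynomial of degree at most $2\eta b$ in the bits of $u$, with coefficients in $\F_p^K$. Let $V_\rho$ be the span of these coefficients. Its dimension is at most $\sum_{j\leq2\eta b}\binom bj\leq2^{h_2(2\eta)b}\leq K^\gamma$.
\end{IEEEproof}

\subsection{Writing Phase with $r^{-\delta}$ Databases}

In this section, we prove Theorem~\ref{thm1}. The lower bound is \eqref{converse}. For the upper bound, we may assume that $\delta\leq1$. Let $B=1/r$. Since $(q-1)^2\geq qr$, we have
\begin{align}\label{ent}
r(1+\log_qB)\leq2r\log_q\frac{q-1}{r}\leq2h_q(r).
\end{align}
Set $\kappa=\lceil B^{\delta/2}\rceil$ and $d=\lceil\log B\rceil+6$. Let $K=2^b$ be the power of two with $d\kappa B/4<K\leq d\kappa B/2$. There is a $B_0=B_0(\delta)$ such that $K\leq B^2$ and $4\kappa+4\leq B^\delta$ whenever $B\geq B_0$.

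If $B<B_0$, split $\Delta$ into two uniform additive shares and hide $\theta$ as in Section IV-A. This uses four databases and has limiting cost $4\leq8B_0h_q(r)$, by \eqref{ent}. From now on, $B\geq B_0$.

Pad $L$ to a multiple of $K$, which does not affect the limiting cost. We use $d$ partitions of the coordinates into bins of size $K$. The total number of bins $m=dL/K$ satisfies
\begin{align}\label{bins}
2rL\leq m\kappa<4rL.
\end{align}
The next lemma is a standard expander construction of a batch code \cite{batch}.

\begin{lemma}\label{lem2}
The partitions can be chosen so that the elements of any set of at most $rL$ coordinates can be assigned to bins that contain them, with at most $\kappa$ elements per bin.
\end{lemma}

\begin{IEEEproof}
Choose the partitions independently and uniformly. By Hall's theorem, they fail only if, for some $a\geq1$ with $\kappa a<rL$, there are $\kappa a$ coordinates all of whose bins belong to a set of $a$ bins. Let $y=a/m$, so that $y\leq1/2$ by \eqref{bins}. Fix the two sets, and let $a_j$ of the $a$ bins come from partition $j$. The probability of the event is at most
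\begin{align}
\prod_{j=1}^d\Big(\frac{a_jK}{L}\Big)^{\kappa a}\leq y^{d\kappa a},
\end{align}
by the inequality of arithmetic and geometric means. There are at most $(e/y)^{\kappa a}$ choices of the bins and, by \eqref{bins}, at most $(eB/(2y))^{\kappa a}$ choices of the coordinates. The failure probability is thus at most $\sum_{a\geq1}(4B\,2^{2-d})^{\kappa a}\leq\sum_{a\geq1}4^{-a}<1$.
\end{IEEEproof}

Fix such partitions publicly. Apply Lemma~\ref{lem1} with $\gamma=\delta/4$, so that $\dim V_\rho\leq B^{\delta/2}\leq\kappa$. For each $\rho$, fix a public $K\times\kappa$ matrix $A_\rho$ whose columns span $V_\rho$. We use $2\kappa+2$ databases, labeled $(a,i)$ with $0\leq a\leq\kappa$ and $i\in\{1,2\}$. The user assigns the nonzero entries of $\Delta$ to bins by Lemma~\ref{lem2}. The following steps are then carried out independently for every bin, including the empty ones.
\begin{enumerate}
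\item The user expresses the part of $\Delta$ assigned to the bin as $\sum_{a=1}^\kappa\lambda_a\be_{x_a}\in\F_q^K$, with $\lambda_a=0$ in unused terms, and draws a single seed $\rho$.
\item For each $a\geq1$, the user splits $\lambda_a=\lambda_{a,1}+\lambda_{a,2}$ with $\lambda_{a,1}$ uniform. Database $(a,i)$ receives $\tau_a=\tau(x_a,\rho)$ and $\lambda_{a,i}$. It outputs $\lambda_{a,i}G(\tau_a)$ on the coordinates of the bin.
\item All $\kappa$ errors lie in the same space $V_\rho$. Hence, the user can find $\mu\in\F_q^\kappa$ such that
\begin{align}\label{fold}
A_\rho\mu=\sum_{a=1}^\kappa\lambda_a\big(\be_{x_a}-G(\tau_a)\big).
\end{align}
The user splits $\mu=\mu_1+\mu_2$ with $\mu_1$ uniform. Database $(0,i)$ receives $\rho$ and $\mu_i$, and outputs $A_\rho\mu_i$.
\end{enumerate}

By \eqref{fold}, the outputs for a bin sum to $\sum_a\lambda_a\be_{x_a}$, and so the outputs for all bins sum to $\Delta$. For each bin, a database with $a\geq1$ sees one message $\tau(x_a,\rho)$ and an independent uniform symbol. A database with $a=0$ sees $\rho$ and an independent uniform vector. Neither distribution depends on $\Delta$, and different bins use independent randomness. Therefore, the scheme is private.

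One bin costs at most $(2\kappa+2)cb+4\kappa\log q\leq4\kappa(cb+\log q)$ bits. By \eqref{bins} and $b\leq2\log B$, all bins together cost at most $16rL(2c\log B+\log q)$ bits. Hiding $\theta$ doubles the cost and raises the number of databases to $4\kappa+4\leq B^\delta$. Thus,
\begin{align}
C_W^*(N)\leq32r(1+2c\log_qB).
\end{align}
Together with \eqref{ent}, this proves Theorem~\ref{thm1}.

\subsection{Writing Phase at the Entropy Rate}

In this section, we prove Theorem~\ref{thm2}. The main step applies to any way of compressing updates. In the lemma, $x$ is a compressed description and $\phi(x)$ is the update that it describes.

\begin{lemma}\label{lem3}
Let $\mathcal{X}$ be a finite set, $\phi:\mathcal{X}\to\F_q^\omega$ any map, and $\epsilon>0$. For some $N$ and $T$, there is a scheme that writes $(\phi(x_1),\dotsc,\phi(x_T))$ for all $x_1,\dotsc,x_T\in\mathcal{X}$, with a total upload of at most $T(\log_q|\mathcal{X}|+\epsilon)$ symbols.
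\end{lemma}

The scheme uses a secretly shifted table of $\phi$, like the one-time truth tables of \cite{OTTT} and the permutation-reversing matrices of \cite{VU}. Such a table is expensive to send. We arrange the databases in a grid, so that one table per database serves many independent shifts.

\begin{IEEEproof}
Identify $\mathcal{X}$ with the integers modulo $|\mathcal{X}|$. Index the databases by $\bn\in\{1,\dotsc,\ell+2\}^D$. A \emph{line in direction $j$} consists of $\ell+2$ databases that differ only in coordinate $j$. Each line is responsible for $\ell$ inputs, so $T=\ell D(\ell+2)^{D-1}$. A \emph{table} is a function from $\mathcal{X}$ to $(\F_q^\omega)^\ell$.
\begin{enumerate}
\item The user draws independent uniform shifts $z_1,\dotsc,z_D\in\mathcal{X}$ and an independent uniform table $Z$. For $a\leq\ell$, let $\Phi_{j,a}(u)$ have $\phi(u-z_j)$ in slot $a$ and zeros in the other slots. For $a>\ell$, let $\Phi_{j,a}=0$. Database $\bn$ receives the table
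\begin{align}
R_\bn=Z+\sum_{j=1}^D\Phi_{j,n_j}.
\end{align}
\item Consider a line in direction $j$, with inputs $x_1,\dotsc,x_\ell$. Its database with $n_j=a\leq\ell$ receives $u_a=x_a+z_j$, and outputs $R_\bn(u_a)$ on the $\ell$ slots of this line.
\item The user splits $g=\sum_{a=1}^\ell\be_{u_a}\in\F_q^{\mathcal{X}}$ as $g_1+g_2$, with $g_1$ uniform and fresh for each line. The database with $n_j=\ell+i$ receives $g_i$, and outputs $-\sum_ug_i(u)R_\bn(u)$ on the same slots.
\end{enumerate}

On the line, $R_\bn=H+\Phi_{j,n_j}$ for one common table $H$. Therefore, the outputs for the line sum to
\begin{align}
\sum_{a=1}^\ell\big(H(u_a)+\Phi_{j,a}(u_a)\big)-\sum_ug(u)H(u),
\end{align}
which equals $(\phi(x_1),\dotsc,\phi(x_\ell))$.

A database lies on exactly one line in each direction $j$. For that line, it receives either one input masked by $z_j$, or a uniform vector $g_i$. These $D$ messages are independent and uniform. Because of $Z$, its table is uniform and independent of them. Thus, the scheme is private.

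The number of symbols uploaded per input is
\begin{align}
\log_q|\mathcal{X}|+\frac{2|\mathcal{X}|}{\ell}+\frac{(\ell+2)|\mathcal{X}|\omega}{D}.
\end{align}
Taking first $\ell$ and then $D$ large proves the lemma.
\end{IEEEproof}

It remains to cut an arbitrary sparse update into short descriptions. Fix $\eta\in(0,1/2]$, $d=\lceil8/\eta^2\rceil$ and an integer $s\geq16/\eta^2$. Pad $L$ to a multiple of $s$. For a set $X$ of at most $rL$ coordinates and a partition of the coordinates into segments of size $s$, define the \emph{excess} as the sum of $(|X\cap S|-\lfloor rs\rfloor)^+$ over the segments $S$.

Let the partition be generated by a uniform permutation of the coordinates. Then $|X\cap S|$ has mean at most $rs$ and variance at most $s$. Hence, the expected excess is at most $(L/s)(\sqrt s+1)\leq\eta L/2$. A transposition changes the excess by at most one, so revealing the permutation entry by entry gives a martingale with differences bounded by one. By Azuma's inequality, the excess is larger than $\eta L$ with probability at most $e^{-\eta^2L/8}$. For $d$ independent partitions, this happens in all of them with probability at most $e^{-L}$. There are at most $2^L$ sets $X$. Thus, we can fix $d$ public partitions such that every $X$ has excess at most $\eta L$ in at least one of them. The user proceeds as follows.
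\begin{enumerate}
\item The user picks such a partition $j$ for the support of $\Delta$, and splits $\Delta=\Delta'+\Delta''$. Here, $\Delta'$ has at most $rs$ nonzero entries in each segment of partition $j$, and $\Delta''$ has at most $\eta L$ nonzero entries.
\item The $k$th segment is described by $x_k=(\theta,j,f_k)$, where $f_k\in\F_q^s$ is the restriction of $\Delta'$ to it. The set $\mathcal{X}$ of possible descriptions satisfies $\log_q|\mathcal{X}|\leq\log_q(Md)+sh_q(r)$. The user applies Lemma~\ref{lem3}, with $\epsilon=1$ and $\phi(\theta,j,f)=\be_\theta\otimes\be_j\otimes f$, independently to batches of $T$ segments. The last batch is padded.
\item Each database applies a fixed linear map to its output. For all $\theta'$, $j'$, $i$ and $k$, the map adds entry $(\theta',j',i)$ of the $k$th vector to submodel $\theta'$, at the $i$th coordinate of the $k$th segment of partition $j'$. This writes $\be_\theta\otimes\Delta'$.
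\item The user writes $\be_\theta\otimes\Delta''$ by the scheme of Theorem~\ref{thm1}, with sparsification rate $\eta$ and $\delta=1$.
\end{enumerate}
The number of databases does not depend on $L$. Therefore, for all sufficiently large $N$,
\begin{align}
C_W^*(N)\leq h_q(r)+\frac{\log_q(Md)+1}{s}+c(1,p)h_q(\eta),
\end{align}
where $p$ is the characteristic of $\F_q$. Let $s\to\infty$ and then $\eta\to0$. Together with \eqref{converse}, this proves Theorem~\ref{thm2}.

\subsection{Reading and Writing Phases with Constant Overhead}

In this section, we prove Theorem~\ref{thm3}. Fix a set $\Gamma\subseteq\F_q$ of three elements and index the databases by $\bn\in\Gamma^D$. Divide the segment indices into batches of size $D3^{D-1}$, padding the last batch. Within each batch, permanently assign one segment to each line.

\emph{Storage:} Let $W^S\in\F_q^{Ms}$ consist of segment $S$ of all submodels, and let its line have direction $j$. Database $\bn$ on that line stores the Shamir-type share \cite{Shamir}
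\begin{align}\label{share}
J^S+n_jW^S,
\end{align}
where the vectors $J^S$ are initially independent and uniform. Each segment is stored at three databases.

\emph{Writing phase:} Let $\mathcal{X}$ be the set of pairs $(\theta,f)$ in which $f\in\F_q^s$ has weight at most $rs$. Let $\phi(\theta,f)=\be_\theta\otimes f$, and identify $\mathcal{X}$ with a cyclic group. For each batch, the user draws fresh uniform shifts $z_1,\dotsc,z_D$ and a uniform table $Z:\mathcal{X}\to\F_q^{Ms}$. Database $\bn$ receives the table
\begin{align}
R_\bn(u)=Z(u)+\sum_{j=1}^Dn_j\,\phi(u-z_j),\qquad u\in\mathcal{X}.
\end{align}
For a segment with description $x$ on a line in direction $j$, all three databases receive $u=x+z_j$ and add $R_\bn(u)$ to their shares. On this line, $R_\bn(u)$ is a common vector plus $n_j\phi(x)$. Thus, the form \eqref{share} is preserved and $W^S$ increases by $\phi(x)$. Each database sees a uniform table and one use of each shift, so the write is private. As $L\to\infty$, the cost is at most
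\begin{align}
3h_q(r)+\frac{3\log_qM}{s}+\frac{3|\mathcal{X}|M}{D}.
\end{align}

\emph{Reading phase:} By the Gilbert--Varshamov argument, there is a matrix $\Lambda$ with $s$ columns and at most $sh_q(2r')+1$ rows whose kernel contains no nonzero vector of weight at most $2r's$. The user draws a uniform $\xi\in\F_q^M$ and sends
\begin{align}
Q_\bn=\xi+\Big(\sum_{j=1}^Dn_j\Big)\be_\theta,
\end{align}
which is uniform for each $\bn$. For each segment it stores, the database combines its $M$ submodel shares with the coefficients $Q_\bn$, applies $\Lambda$, and returns the result.

On a line in direction $j$, the query is a common vector plus $n_j\be_\theta$. By \eqref{share}, the three answers are the values of a polynomial in $n_j$ of degree at most two, whose quadratic coefficient is $\Lambda W_\theta^S$. The user interpolates this coefficient and subtracts $\Lambda$ times the earlier copy. This determines the change in the segment, because the change has weight at most $r's$. As $L\to\infty$, the cost is at most $3h_q(2r')+3/s$. Taking first $s$ and then $D$ large proves Theorem~\ref{thm3}.

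\subsection{Example}

We illustrate the reuse of masks in its simplest form. Let $q=2$ and $M=1$, and suppose that each segment of length $s$ contains exactly one nonzero entry. Place the databases at the vertices of $\{0,1\}^D$, and store each segment additively at the two ends of one edge. Database $\bn$ receives the vector $R_\bn=Z+\sum_jn_j\be_{z_j}\in\F_2^s$, where $Z$ and the $z_j$ are uniform. To write position $x$ on an edge in direction $j$, the user sends $x-z_j$ modulo $s$ to both ends. They cyclically shift their vectors by this amount.

Take $s=5$ with positions $0,\dotsc,4$, and $D=2$. Let $Z=10110$, $z_1=1$ and $z_2=3$. Then,
\begin{align}
R_{00}&=10110, & R_{10}&=11110,\\
R_{01}&=10100, & R_{11}&=11100.
\end{align}
To write position $4$ on the edge $\{00,10\}$, the user sends the shift $3$. The outputs are $11010$ and $11011$, which sum to $\be_4$. To write position $0$ on the parallel edge $\{01,11\}$, the user sends the shift $4$. The outputs are $01001$ and $11001$, which sum to $\be_0$. The two shifts use the same mask $z_1$, but no database sees both. The edges in the second direction use the same four vectors with the mask $z_2$.

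In general, $2^D$ vectors serve $D2^{D-1}$ segments, so each nonzero entry costs $2s/D+2\log s$ bits. For $D=s$, this is $2\log s+2$ bits, while sending the position without privacy takes $\log s$ bits.

\end{document}
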